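\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\numberwithin{equation}{section}

\title[Singularity of polynomials in random permutations]{The singularity probability of polynomials in random permutation matrices}
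\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be a fixed square matrix of noncommutative Laurent polynomials over $\C$ with $\det A(1,\dots,1)\neq0$, and evaluate it at independent uniform $n\times n$ permutation matrices. We prove that either the resulting matrix is asymptotically almost surely singular, or its singularity probability has a complete asymptotic expansion in powers of $1/n$. In the second case, apart from a possible condition on the signs of the permutations, singularity is explained to any prescribed polynomial accuracy by finitely many subgraphs of the Schreier graph, and these determine the leading exponent and coefficient. As an application, we obtain such an expansion for the probability that a random lift of a connected regular graph of degree at least three acquires a given eigenvalue which the base graph does not have.
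\end{abstract}

\maketitle

\section{Introduction}

A guiding belief in combinatorial random matrix theory is that when a discrete random matrix is singular, it is usually singular for a local reason, such as two equal rows. For matrices with independent Bernoulli entries, Koml\'os \cite{Kom67} showed that the singularity probability tends to zero, Kahn, Koml\'os and Szemer\'edi \cite{KKS95} gave an exponential bound, and Tikhomirov \cite{Tik20} found the exponential rate. Jain, Sah and Sawhney \cite{JSS21} confirmed the belief in a sharp form for finitely supported entry distributions that are not uniform on their support.

The problem is quite different for matrices with boundedly many nonzero entries in each row and column. Huang \cite{Hua21} and M\'esz\'aros \cite{Mes20} proved that adjacency matrices of random regular graphs of fixed degree at least three are asymptotically almost surely nonsingular, by counting null vectors modulo primes. Nguyen and Wood \cite{NW18} found the limiting distribution of the cokernel, at primes not dividing $r$, for the sum $D_n$ of $r\geq3$ independent random permutation matrices. They observed that nonsingularity can be read off from the $p$-adic behavior at a single prime. These arguments do not give the order of the singularity probability. Very recently Lei \cite{Lei26} determined this order for uniform simple regular graphs of fixed degree at least three, and proved a full asymptotic expansion.

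The matrix $D_n$ is one of the simplest polynomials in random permutation matrices. General polynomials with matrix coefficients include the adjacency matrices, Laplacians and non-backtracking matrices of random lifts of any finite weighted graph. For the extreme eigenvalues of self-adjoint polynomials, the passage from regular graphs to this generality is the theorem of Bordenave and Collins \cite{BC19}. In this paper we make the corresponding passage for the singularity probability.

Let $F$ be the free group on $x_1,\dots,x_r$ and let $A$ be a square matrix over $\C[F]$. Let $\sigma_1,\dots,\sigma_r$ be independent uniform permutations of $\{1,\dots,n\}$, with permutation matrices $P_1,\dots,P_r$, and put
$$A_n=A(P_1,\dots,P_r),\qquad \sgn\sigma=(\sgn\sigma_1,\dots,\sgn\sigma_r).$$
If $A_1=A(1,\dots,1)$ is singular then so is every $A_n$, and we leave this case aside. The Schreier graph $\G_n$ has an edge of color $i$ from $v$ to $\sigma_i(v)$ for every $v$ and $i$.

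By a \emph{graph} we mean, unless we say otherwise, a finite directed graph with edges colored $1,\dots,r$ in which each vertex has at most one incoming and one outgoing edge of each color. A \emph{core graph} is a connected graph of minimum degree at least two. Its \emph{rank} is its first Betti number. We call a core graph $K$ an \emph{obstruction} for $A$ if $A_n$ is singular for every $n$ and every choice of permutations for which $\G_n$ contains a copy of $K$. Let $\pi(A)\in\{1,2,\dots,\infty\}$ be the least rank of an obstruction.

\begin{theorem}\label{T:main}
Let $A$ be a square matrix over $\C[F]$ with $\det A_1\neq0$, and let $\pi=\pi(A)$. If $\pi=1$, then $\P(\det A_n=0)\to1$. If $\pi\geq2$, there is a subgroup $E\leq\{\pm1\}^r$ such that $A_n$ is singular whenever $\sgn\sigma\notin E$, and the following hold.
\begin{enumerate}
\item For every $N$ there is an $L$ such that
$$\P(\det A_n=0,\ \sgn\sigma\in E,\ \G_n\text{ contains no obstruction with at most $L$ vertices})=O(n^{-N}).$$
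\item There are rational numbers $c_j$ such that for every $N$,
$$\P(\det A_n=0\mid \sgn\sigma\in E)=\sum_{\pi-1\leq j<N}c_jn^{-j}+O(n^{-N}).$$
\item If $\pi<\infty$, there are finitely many obstructions $K$ of rank $\pi$ up to isomorphism, and $c_{\pi-1}=\sum_K|\Aut(K)|^{-1}>0$.
\end{enumerate}
The implied constants depend on $A$ and $N$.
\end{theorem}

In particular, when there is no obstruction, the conditional singularity probability is smaller than every power of $n$. Parts (2) and (3) have the same shape as the theorem of Puder and Parzanchevski \cite{PP15} on fixed points of words in random permutations, with $\pi(A)$ in the role of the primitivity rank. The subgroup $E$ cannot be omitted. We will see that $(P_1+2)(P_2+2)-3$ is singular with probability $\frac12+O(1/n)$.

Now we discuss random lifts. A random $n$-lift $\Gamma_n$ of an undirected multigraph $\Gamma$ is obtained by replacing each vertex with $n$ vertices and each edge with an independent uniform perfect matching between the two fibers. (A loop is replaced by the edges of a uniform permutation of the fiber.) Every eigenvalue of $\Gamma$ is an eigenvalue of $\Gamma_n$.

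\begin{theorem}\label{T:lifts}
Let $\Gamma$ be a finite connected $k$-regular undirected multigraph with $k\geq3$, and let $\lambda$ be a number that is not an adjacency eigenvalue of $\Gamma$. The probability that $\lambda$ is an eigenvalue of $\Gamma_n$ is $O(1/n)$, and has an asymptotic expansion in powers of $1/n$ with rational coefficients. For every $N$ there is an $L$ such that, with probability $1-O(n^{-N})$, either $\lambda$ is not an eigenvalue of $\Gamma_n$ or it has an eigenvector supported on at most $L$ vertices.
\end{theorem}

For the matrices of Nguyen and Wood we obtain the following.

\begin{corollary}\label{C:sum}
For fixed $r\geq3$ we have $\P(\det(P_1+\dots+P_r)=0)=d_rn^{2-r}+O(n^{1-r})$, where $d_r$ is the number of derangements of $r$ letters.
\end{corollary}

As in \cite{NW18}, we work $p$-adically at one fixed prime. The overall plan is due to Lei \cite{Lei26}. One cuts some random edges and records the boundary values of null vectors modulo $p^J$. A test on successive $p$-adic digits shows that this record has small entropy if singularity without a local cause is polynomially likely, and deleting vertices one at a time leads to a contradiction. Lei's proof uses the special form of the adjacency equation, both to show that null vectors are equidistributed modulo $p$ and to produce sums that increase entropy.

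Our main new ingredient replaces both uses for a general $A$. We prove an entropy inequality for the linear system attached to $A$, classify its cases of equality, and prove a stability theorem for it that is uniform in the number of null vectors (Proposition~\ref{P:stable}). The sums come from a diamond in a lattice of subspaces attached to $A$. When there is no diamond, the system reduces to an eigenvalue equation for a single word. The quantity in the inequality is a form of Bowen's $f$-invariant \cite{Bow10} and of the star--edge entropy difference of Backhausz and Szegedy \cite{BS18}. Our proof of the inequality adapts to subspaces an argument with optimal partitions from Shomroni \cite{Sho26}. We treat only permutation models, so our results do not contain Lei's theorem on uniform simple graphs.

\subsection{Notation}
We write $H$ and $I$ for Shannon entropy and mutual information. Distances between laws are in total variation. We often use the following continuity estimate \cite{AF04}. If the law of $(Y,Z)$ changes by $\eta$, and $Y$ has at most $e^k$ possible values for each value of $Z$, then
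\begin{equation}\label{E:cont}
H(Y\mid Z)\text{ changes by }O(\eta k+\sqrt\eta).
\end{equation}
We write $\ell(B)$ for the length of a module $B$, which over a field is its dimension. A bar over a vector or module denotes reduction modulo $p$.

\section{From polynomials to networks}\label{S:networks}

A \emph{network} over a commutative ring is a direct sum $V=U_1\oplus\dots\oplus U_r$ of free modules of finite rank, together with endomorphisms $\alpha,\beta$ of $V$ such that $\alpha-\beta=1$. Let $\alpha_i,\beta_i:V\to U_i$ be their components. The $2r$ elements $\alpha_ix,\beta_ix$ are the \emph{legs} of $x\in V$, and they determine $x$. A \emph{solution} on a graph is a family $(x_v)$ of elements of $V$, indexed by the vertices, such that
\begin{equation}\label{E:edge}
\alpha_ix_u=\beta_ix_v\quad\text{for every edge $u\to v$ of color $i$.}
\end{equation}
Networks are a special kind of sheaf on a graph in the sense of Friedman \cite{Fri15}.

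A leg at a vertex is \emph{free} if the corresponding edge is missing from the graph. A solution is \emph{closed} if its free legs vanish. A closed solution on a subgraph of $\G_n$ extends by zero to a solution on $\G_n$. The \emph{support} of a solution is the subgraph formed by the vertices and edges that carry nonzero values.

A \emph{subnetwork} of a network over a field is a subspace invariant under $\beta$ and the projections to the $U_i$. Homomorphisms are the linear maps commuting with these operators. A nonzero complex network is \emph{irreducible} if it has no subnetwork other than $0$ and $V$. By Burnside's theorem, this means that $\beta$ and the projections generate $\End(V)$.

\begin{lemma}\label{L:linear}
If $\det A_1\neq0$, there is a finite list of irreducible complex networks such that $A_n$ is singular if and only if one of them has a nonzero solution on $\G_n$.
\end{lemma}

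\begin{proof}
We use Higman's linearization trick. Write the unknown in $A_nq=0$ as $(q_t)$ with $q_t\in\C^n$. Introduce an unknown $q_{t,g}\in\C^n$ for each suffix $g$ of a reduced word occurring in $A$, with $q_{t,1}=q_t$. For $g=x_i^{\pm1}g'$ reduced, impose $q_{t,g}=P_i^{\pm1}q_{t,g'}$. The equations $A_nq=0$ become linear conditions on the unknowns at a single vertex. They are independent because $A_1$ is invertible. Let $V$ be their solution space.

The added equations have the form \eqref{E:edge} for maps $V\to U_i$ with $\sum\dim U_i=\dim V$. There is no nonzero solution for $n=1$, so $(\alpha_i-\beta_i)_i$ identifies $V$ with $\bigoplus U_i$. Thus $V$ is a network. A composition series of $V$ makes the square system \eqref{E:edge} block triangular, and we take its factors.
\end{proof}

The \emph{dual} network $V^\vee$ is $\bigoplus U_i^*$ with the endomorphisms $\alpha^\vee=-\beta^T$ and $\beta^\vee=-\alpha^T$. We denote its legs by $\alpha_iy,\beta_iy$ as well. Since $\alpha$ and $\beta$ commute,
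\begin{equation}\label{E:green}
\sum_i\langle\alpha_ix,\alpha_iy\rangle-\sum_i\langle\beta_ix,\beta_iy\rangle=0\qquad(x\in V,\ y\in V^\vee).
\end{equation}
Comparing ranks, the tuples of legs of $V$ and of $V^\vee$ are each other's annihilators for this pairing. So, on any graph, the linear relations among the equations \eqref{E:edge} are exactly the closed solutions of $V^\vee$. In particular, over a field, $V$ and $V^\vee$ have solution spaces of equal dimension on $\G_n$.

Suppose that $V$ is irreducible and that there is an isomorphism $\omega:V\to V^\vee$. Then $\omega^T$ is another one, so $\omega^T=\pm\omega$ by Schur's lemma. We call $V$ \emph{orthogonal} if $\omega^T=\omega$ and \emph{symplectic} if $\omega^T=-\omega$.

\begin{lemma}\label{L:parity}
If $V$ is orthogonal, its solution space on $\G_n$ has even dimension if and only if $\prod_i(\sgn\sigma_i)^{\dim U_i}=1$.
\end{lemma}

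\begin{proof}
Equip $\bigoplus_i(U_i^n\oplus U_i^n)$ with the symmetric form $\omega\oplus(-\omega)$. The solution space is the intersection of two maximal isotropic subspaces, namely the tuples of legs of $V^n$ and the graph of the permutations. The intersection is zero when all $\sigma_i$ are trivial. In general the second subspace is moved by an isometry of determinant $\prod_i(\sgn\sigma_i)^{\dim U_i}$. Such an isometry preserves the parity of the intersection dimension exactly when its determinant is $1$.
\end{proof}

Put $W=V^*$ and $W_i=U_i^*$, and let $a_i,b_i:W_i\to W$ be the transposes of $\alpha_i,\beta_i$. Then $a_i-b_i$ is the inclusion of $W_i$ in $W$. When all $a_i,b_i$ are injective, let $\T$ be the smallest family of subspaces of $W$ which contains $0$, $W$ and all $a_iW_i$, is closed under sums and intersections, and satisfies
$$a_iC\in\T\iff b_iC\in\T\qquad(C\subset W_i).$$
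This is a modular lattice of finite length. We call an irreducible complex network \emph{branching} if all $a_i,b_i$ are injective and $\T$ is not distributive.

\begin{lemma}\label{L:cyclic}
Let $V$ be irreducible and not branching. Then either $V$ never has a nonzero solution on $\G_n$, or its solutions correspond to the null vectors of $w(P_1,\dots,P_r)-\zeta$ for a cyclically reduced word $w\neq1$ and some $\zeta\in\C^\times$. In both cases $V$ is spanned by vectors with at most two nonzero legs, and $V^\vee$ is not branching.
\end{lemma}

\begin{proof}
Suppose that subspaces $B\subset W$ and $C_i\subset W_i$ satisfy $a_iC_i+b_iC_i\subset B$. Then $\bigoplus C_i\subset B$. If $\dim B=\sum\dim C_i>0$, irreducibility gives $B=W$ and $C_i=W_i$. Applying this to a null vector of $a_i$ or $b_i$, if there is one, we find that $\dim V=1$ and that $\alpha$ or $\beta$ vanishes. The assertions are then clear.

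Otherwise $\T$ is distributive, hence finite. Form a graph on its join-irreducible members, with an edge of color $i$ from $a_iC$ to $b_iC$. Weight each member by the dimension of its quotient by the unique member that it covers. The weight is constant on components, so edges inherit it. The dimension of any member of $\T$ is the total weight of the join-irreducibles below it. Hence the vertices and the edges both have total weight $\dim W$, and the graph contains a cycle.

The atoms below the vertices of this cycle span a subgraph of minimum degree at least two, so there is a cycle of atoms. Distinct atoms of a distributive lattice of subspaces are linearly independent. By the first paragraph, the vertices of the cycle give a direct sum decomposition of $W$, and its edges give decompositions of the $W_i$. Transporting an eigenvector of the composite map around the cycle, and applying the first paragraph again, shows that the summands are lines.

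The equations now read $f_{j+1}=\zeta_jP_{i_j}^{\pm1}f_j$, with $f_j\in\C^n$, $\zeta_j\neq0$ and $j$ running around the cycle. This gives $w$ and $\zeta$. Moreover $V$ has a basis whose members have exactly two nonzero leg coordinates, and these pairs partition the coordinates. By \eqref{E:green} the same is true of $V^\vee$, whose lattice therefore consists of coordinate subspaces.
\end{proof}

Thus the dual of a branching network is branching. The heart of the paper is the following statement, whose proof occupies the next three sections.

\begin{theorem}\label{T:local}
Let $V$ be a branching network and $N\geq1$. There is an $L$ such that the following event has probability $O(n^{-N})$: the network $V$ has a nonzero solution on $\G_n$ (two linearly independent solutions, if $V$ is orthogonal), but neither $V$ nor $V^\vee$ has a nonzero solution supported on at most $L$ vertices.
\end{theorem}

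\section{An entropy inequality and its stability}\label{S:entropy}

\subsection{Reduction modulo \texorpdfstring{$p$}{p}}
A theorem of Cassels \cite{Cas76} says that a finitely generated field of characteristic zero embeds in $\Q_p$ for infinitely many $p$, in such a way that a given finite set of nonzero elements is sent to units. We may therefore arrange that finitely many given matrices have entries in $\Z_p$ and keep their ranks modulo $p$.

We use such an embedding, with $p$ odd, to regard a branching network $V$ and its dual as networks over $\Z_p$ and $\Z/p^J$. We require the following, for both networks.
\begin{itemize}
\item The map $\beta$ and the projections generate $\End(\bar V)$, and the $a_i,b_i$ are injective modulo $p$.
\item The dimension of $\Hom(V,V^\vee)$ is preserved, and $\omega$ stays invertible if it exists.
\item The members of a finite subfamily $\T_0\subset\T$ become direct summands of $W$, and the operations that build and relate them commute with reduction.
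\end{itemize}
The family $\T_0$ is chosen after Lemma~\ref{L:chain}, and does not depend on $p$.

\subsection{Polymatroids}
A \emph{polymatroid} on a lattice of submodules is a nondecreasing real function $h$, with finitely many values, such that $h(0)=0$ and $h(B+B')+h(B\cap B')\leq h(B)+h(B')$.

\begin{lemma}\label{L:poly}
Consider a network over $\Z/p^J$, or over $\C$ with $J=1$. Let $h$ and $h_i$ be polymatroids on the submodules of $W$ and $W_i$, such that $h_i-h\circ a_i$ and $h_i-h\circ b_i$ are nondecreasing. Put
$$\Delta=\sum_ih_i(W_i)-h(W),\qquad\theta=h(W)/\ell(W).$$
\begin{enumerate}
\item We have $\Delta\geq0$.
\item Suppose the network is branching or is a reduction of a branching network as above. If $J>1$, suppose also that $h(p^jW)\geq\theta\ell(p^jW)$ for all $j$. Then $h(B)\geq(\theta-\Delta)\ell(B)$ for all $B$. Moreover $h(B)=\theta\ell(B)+O(J\Delta)$ for $B\in\T_0$, with a constant independent of $p$ and $J$.
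\end{enumerate}
For a branching network over $\C$, the same holds for polymatroids defined only on $\T$ and on the lattices $\{C:a_iC\in\T\}$.
\end{lemma}

\begin{proof}
For $t\geq0$, the minimizers of $h(B)+t\,\ell(W/B)$ are closed under sums. Let $B_t$ be the largest one. The minimum is a concave piecewise linear function of $t$ which increases from $0$ to $h(W)$. Hence $\ell(B_t)$ is nondecreasing and $h(W)=\int_0^\infty\ell(W/B_t)\,dt$. Define $C_{i,t}\subset W_i$ from $h_i$ in the same way.

Write $C=C_{i,t}$ and $C'=C\cap a_i^{-1}B_t$. Then
$$h(B_t+a_iC)-h(B_t)\leq h(a_iC)-h(a_iC')\leq h_i(C)-h_i(C')\leq t\,\ell(C/C').$$
Since $C/C'\cong(B_t+a_iC)/B_t$, the module $B_t+a_iC$ is also a minimizer. So $a_iC\subset B_t$, and likewise $b_iC\subset B_t$. Therefore $\bigoplus_iC_{i,t}\subset B_t$, and
$$\Delta=\int_0^\infty\Big(\ell(B_t)-\sum_i\ell(C_{i,t})\Big)dt\geq0.$$

In (2), if the integrand vanishes then $B_t$ is invariant under $\beta^T$ and the projections, and hence under $\End(W)$. So $B_t$ is $0$, $W$ or some $p^jW$. For $t<\theta$, the hypothesis prevents a nonzero module of this kind from being a minimizer. Thus $B_t=0$ for $t<\theta-\Delta$, which is the first assertion.

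The function $e(B)=h(B)-(\theta-\Delta)\ell(B)$ is now nonnegative and submodular, and $e(W)=\Delta\ell(W)$. The identity
$$\sum_i\big(h_i(W_i)-h(a_iW_i)\big)+\sum_ie(a_iW_i)=\Delta+\Delta\ell(W)$$
has nonnegative terms, and so does its analog for $b_i$. Hence $e(a_iW_i)=O(J\Delta)$, and $h(a_iC)-h(b_iC)=O(J\Delta)$ for every $C$. So the property $e(B)=O(J\Delta)$ is preserved by each operation that builds $\T$. Finally, the whole proof stays within $\T$ and its preimages if the polymatroids are defined only there.
\end{proof}

For the rest of this section $V$ is branching. A \emph{quotient} $B/B'$ of $\T$ is a pair $B'\subsetneq B$ of members with no member strictly between them. Two quotients are \emph{linked} if they have one of the forms
$$B/(B\cap B')\ \text{ and }\ (B+B')/B',\qquad\text{or}\qquad a_iC/a_iC'\ \text{ and }\ b_iC/b_iC'.$$

\begin{lemma}\label{L:chain}
Any two quotients of $\T$ are joined by a chain of links.
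\end{lemma}

\begin{proof}
Fix a class of the equivalence relation generated by links. Let $h(B)$ be the total dimension of the quotients of this class in a maximal chain from $0$ to $B$. By the Jordan--H\"older theorem for modular lattices, $h$ is a well-defined polymatroid on $\T$. Put $h_i=h\circ a_i=h\circ b_i$. The numbers $\Delta$ of the different classes are nonnegative and sum to zero, so they all vanish. Lemma~\ref{L:poly}(2) now gives $h(B)>0$ for an atom $B$. Thus $B/0$ lies in every class.
\end{proof}

A nondistributive modular lattice of finite length contains a \emph{diamond} \cite{Bir67}. By this we mean members $B_0,\dots,B_4$ such that $B_1/B_0$, $B_2/B_0$, $B_3/B_0$ are quotients, and any two of $B_1,B_2,B_3$ have intersection $B_0$ and sum $B_4$. Fix a diamond, an atom $B_*$, and a chain of links from $B_1/B_0$ to $B_*/0$. Let $\T_0$ consist of the subspaces that occur here and those used to build them.

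\begin{lemma}\label{L:support}
There is a $c>0$, independent of $p$, with the following property over $\C$ and over $\F_p$. If a solution of $V$ or $V^\vee$ on a graph has $f$ nonzero free legs, and its support has $t$ vertices and $e$ edges, then $e+f\geq(1+c)t$. Also, every nonzero vector of $V$ or $V^\vee$ has at least two nonzero legs.
\end{lemma}

\begin{proof}
Let $h(B)$ count the vertices $v$ at which $x_v$ does not vanish on $B$. Let $h_i(C)$ count the edges and free legs of color $i$ whose value does not vanish on $C$. Lemma~\ref{L:poly} applies with $\Delta=e+f-t$ and $\theta=t/\dim W$. A functional that vanishes on $B_0$ but not on $B_4$ is nonzero on at least two of $B_1,B_2,B_3$. Hence
$$\sum_{k=1}^3\big(h(B_k)-h(B_0)\big)\geq2\big(h(B_4)-h(B_0)\big).$$
With $q=\dim B_1/B_0$ this says $3q\theta\geq4q\theta-O(\Delta)$, so $t=O(\Delta)$. The last assertion follows from \eqref{E:green}, since each leg map of the dual network is surjective.
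\end{proof}

\subsection{Entropy}
From now on implied constants may depend on $V$ and $p$. For a random element $X$ of a network over $\Z/p^J$, define the \emph{deficit} and its truncation by
$$\Delta(X)=\sum_iH(\alpha_iX)-H(X),\qquad\Delta^+(X)=\max(\Delta(X),1).$$
We call $X$ \emph{balanced} if $\alpha_iX$ and $\beta_iX$ have the same law for every $i$. We call it \emph{nearly balanced} if these laws are at distance $O(l^{-5})$, where $l$ is the length of the network. We write $X(B)$ for the restriction of $X$ to a module $B$ of linear forms.

\begin{lemma}\label{L:relative}
If $(X,Z)$ is a balanced random element of a direct sum of two networks, then $\Delta(X,Z)\geq\Delta(Z)\geq0$. If it is nearly balanced, then $\Delta(X,Z)\geq\Delta^+(Z)-O(1)$.
\end{lemma}

\begin{proof}
Take $h(B)=H(X(B)\mid Z)$ and $h_i(C)=H(X(a_iC)\mid\alpha_iZ)$. The difference $h_i(C)-h(a_iC)=I(X(a_iC);Z\mid\alpha_iZ)$ is nondecreasing in $C$. By balance the same holds for $b_i$. Lemma~\ref{L:poly}(1) gives the first inequality, and the second is a special case of it. In the nearly balanced case, \eqref{E:cont} shows that the monotonicity hypothesis holds after adding $O(l^{-2})\ell(C)$ to $h_i(C)$. This changes the deficit by $O(1)$.
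\end{proof}

The next proof uses convolution in a way familiar from the theory of Brascamp--Lieb inequalities.

\begin{lemma}\label{L:equality}
A balanced random element $X$ of $\bar V\oplus\bar V^\vee$ with $\Delta(X)=0$ is uniform on a subnetwork.
\end{lemma}

\begin{proof}
If $X,X'$ are independent and balanced with deficit zero, Lemma~\ref{L:relative} applied to $(X,X\pm X')$ shows that $X\pm X'$ has deficit zero. Let $\mu$ be the law of $X$. Then the laws $\mu_k$ with Fourier transforms $|\hat\mu|^{2k}$ all have deficit zero. They are supported on the span $V'$ of the differences of values of $X$, and they converge to the uniform law on $V'$.

We have $\alpha_iV'=\beta_iV'=:U_i'$, so $V'\subset\bigoplus U_i'$. The limit law has deficit zero, so this inclusion is an equality. Thus $V'$ is a subnetwork, and is isomorphic to a direct sum of copies of $\bar V$ and $\bar V^\vee$.

Form a graph on the nonzero linear forms on $V'$, with an edge of color $i$ from $\eta\circ\alpha_i$ to $\eta\circ\beta_i$ for each nonzero form $\eta$ on $U_i'$. Suppose it has a cycle. Placing $\pm\eta$ on the edges according to their direction along the cycle gives a nonzero closed solution of the dual of $V'$ on a cycle. This contradicts Lemma~\ref{L:support}. So the graph is a forest.

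By balance, $\hat\mu_k$ is constant on each tree $T$, with value $u_T$ say. For a law $\nu$ on a fixed finite abelian group $Q$,
$$H(\nu)=\log|Q|-\tfrac12\sum_{\xi\neq0}|\hat\nu(\xi)|^2+O\big(\max_{\xi\neq0}|\hat\nu(\xi)|^3\big).$$
Each tree has one more vertex than it has edges, so $0=\frac12\sum_Tu_T^2+O(\max_Tu_T^3)$. For large $k$ this forces every $u_T$ to vanish. Hence $\mu$ is uniform on a coset of $V'$. By balance this coset is killed by $\alpha-\beta=1$ in the quotient network, so it is $V'$ itself.
\end{proof}

For the stability theorem we need the entropic Ruzsa distance
$$d[X;Y]=H(X'-Y')-\tfrac12H(X)-\tfrac12H(Y),$$
where $X',Y'$ are independent copies of random elements $X,Y$ of a finite abelian group. We use the following facts, which can be found in the papers of Gowers, Green, Manners and Tao \cite{GGMT25,GGMT24}.
\begin{itemize}
\item[(R1)] The distance is symmetric, satisfies the triangle inequality, does not increase under homomorphisms, and is at least $\frac12|H(X)-H(Y)|$.
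\item[(R2)] If $Y'$ is an independent copy of $Y$, then $H(Y+pY')\leq H(Y)+O_p(d[Y;Y])$.
\item[(R3)] (Balog--Szemer\'edi--Gowers.) If $Y_3=Y_1+Y_2$, the mean over $y\sim Y_3$ of the distance $d[(Y_1\mid Y_3=y);(Y_2\mid Y_3=y)]$ is at most $3I(Y_1;Y_2)+2H(Y_3)-H(Y_1)-H(Y_2)$.
\item[(R4)] (Polynomial Freiman--Ruzsa.) For $Y$ with values in $\F_p^\rho$, there is a subspace $\Lambda$ whose uniform law is at Ruzsa distance $O_p(d[Y;Y])$ from $Y$. Consequently $H(Y\bmod\Lambda)$ and $\big|\log|\Lambda|-H(Y)\big|$ are $O_p(d[Y;Y])$.
\end{itemize}

\begin{proposition}\label{P:stable}
Let $R=\Z/p^J$, and let $X$ be a nearly balanced random element of $V_R^\rho=\Hom(W_R,R^\rho)$. The following hold with constants independent of $J$ and $\rho$.
\begin{enumerate}
\item We have $H(X\bmod p)=O\big(H(X)/J+J\Delta^+(X)\big)$.
\item Suppose that $J=1$, that every nontrivial linear combination of the $\rho$ components of $X$ is within $\gamma$ of uniform on $\bar V$, and that $H(X)\leq\frac14\rho\log p$. Then $\min(\rho,\log(1/\gamma))=O(\Delta^+(X))$.
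\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Xi=J\Delta^+(X)$. Choose $1\leq J'\leq J$ to minimize $H(X\bmod p^{J'})/J'$, and let $\tilde X=X\bmod p^{J'}$. By Lemma~\ref{L:relative}, both $\tilde X$ and $X\bmod p$ have deficit at most $O(\Delta^+(X))$. By the choice of $J'$, Lemma~\ref{L:poly}(2) applies over $\Z/p^{J'}$ to $h(B)=H(\tilde X(B))$, with $h_i$ corrected as in Lemma~\ref{L:relative}. It gives
\begin{equation}\label{E:tight}
H(\tilde X(B))=\theta\ell(B)+O(\Xi)\qquad(B\in\T_0).
\end{equation}

Let $\delta(Y\mid Z)$ be the mean over $z\sim Z$ of the Ruzsa distance from $(Y\mid Z=z)$ to itself. For a quotient in our chain define
$$\Phi(B/B')=\inf_T\Big\{I\big(\tilde X(B);T\mid\tilde X(B')\big)+\delta\big(\tilde X(B)\mid\tilde X(B'),T\big)\Big\},$$
where $T$ runs over the finitely valued random variables coupled with $\tilde X(B)$. We claim that $\Phi=O(\Xi)$ along the whole chain.

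We start at the diamond. Given $\tilde X(B_0)$, the variables $Y_k=\tilde X(B_k)$ satisfy $Y_3=Y_1+Y_2$ after affine identifications of their ranges. By \eqref{E:tight}, their conditional entropies agree up to $O(\Xi)$, and their pairwise conditional mutual informations are $O(\Xi)$. Taking $T=Y_3$, and using (R3) and the triangle inequality, we get $\Phi(B_1/B_0)=O(\Xi)$.

Across a link of the second form $\Phi$ changes by $O(1)$. Indeed, the two laws are close, so we may use the same conditional law for $T$ and apply \eqref{E:cont}.

For a link of the first form, put $Y=\tilde X(B)$, $Z=\tilde X(B\cap B')$ and $Z'=\tilde X(B')$. Given $Z'$, the variable $\tilde X(B+B')$ is an injective affine image of $Y$. By \eqref{E:tight}, $I(Y;Z'\mid Z)=O(\Xi)$. Replacing $T$ by $(Z',T)$ therefore shows that
$$\Phi(B/(B\cap B'))\leq\Phi((B+B')/B')+O(\Xi).$$
In the other direction, take $T$ conditionally independent of $Z'$ given $Y$. Then $I(Y;T\mid Z')\leq I(Y;T\mid Z)$ and $I(Y;Z'\mid Z,T)\leq I(Y;Z'\mid Z)$. For any pair of random variables $(Y,Z')$, the definition of the distance gives
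$$\E_{z'}\,d[(Y\mid Z'=z');Y]\leq d[Y;Y]+\tfrac12I(Y;Z').$$
We apply this conditionally on $(Z,T)$ and use the triangle inequality, to get $\delta(Y\mid Z',T)\leq2\delta(Y\mid Z,T)+O(\Xi)$. This proves the claim.

In particular $\Phi(B_*/0)=O(\Xi)$. Choose $\xi\in B_*$ nonzero modulo $p$, and now put $Y=\tilde X(\xi)\in(\Z/p^{J'})^\rho$. By (R1) there is a $T$ with
\begin{equation}\label{E:doubling}
I(Y;T)+\delta(Y\mid T)=O(\Xi).
\end{equation}

To prove (1), let $Y'$ be a copy of $Y$, independent of it given $T$. Exposing the lowest digit first, we have for $j<J'$
$$H(Y+pY'\bmod p^{j+1}\mid T)\geq H(Y\bmod p\mid T)+H(Y\bmod p^j\mid T).$$
By (R1) and (R2), the left side is at most $H(Y\bmod p^{j+1}\mid T)+O(\Xi)$. Summing over $j$ and using \eqref{E:doubling} gives
$$H(Y\bmod p)\leq H(Y)/J'+O(\Xi)\leq H(X)/J+O(\Xi).$$
On the other hand, Lemma~\ref{L:poly}(2) over $\F_p$ gives $H(Y\bmod p)\geq H(X\bmod p)/\dim W-O(\Xi)$. This proves (1).

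To prove (2), apply (R4) for each value of $T$. We obtain a random subspace $\Lambda$, determined by $T$, such that the coset $S=Y+\Lambda$ satisfies
$$I(Y;S)=O(\Xi),\qquad\E\log|S|\leq\tfrac14\rho\log p+O(\Xi).$$
Either $\rho=O(\Xi)$, or $|S|\leq p^{3\rho/4}$ with probability at least $\frac12$. The nontrivial Fourier coefficients of the law $\nu$ of $Y$ have modulus at most $2\gamma$, so $\nu(S)\leq2\gamma+|S|p^{-\rho}$. Since $Y\in S$, we have $I(Y;S)\geq\E\log(1/\nu(S))$. In the second case this is at least $-\frac12\log(2\gamma+p^{-\rho/4})$, which proves (2).
\end{proof}

\section{Random graphs with cut edges}\label{S:cut}

We begin the proof of Theorem~\ref{T:local}. Fix $V$ and $N$, and let $c\leq1$ be as in Lemma~\ref{L:support}. Constants may now depend on $N$ as well.

\begin{lemma}\label{L:typical}
There are $L$ and $\epsilon>0$, independent of $p$, with the following property. For each fixed $p$ as above and each fixed $g$, there is a sequence $\gamma_n\to0$ such that with probability $1-O(n^{-N})$:
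\begin{itemize}
\item[(G1)] every subgraph of $\G_n$ with $t$ vertices, $L<t\leq\epsilon n$, has fewer than $(1+c/2)t$ edges;
\item[(G2)] at most $\sqrt n$ vertices have a cycle in their ball of radius $g$;
\item[(G3)] every labeling of the vertices by $\bar V\oplus\bar V^\vee$ that violates at most $\sqrt n$ of the equations \eqref{E:edge} has empirical law within $\gamma_n$ of the uniform law on a subnetwork.
\end{itemize}
Moreover, the expected number of solutions of $\bar V$ on $\G_n$ is at most $n^{O(1)}$.
\end{lemma}

\begin{proof}
With $e=\lceil(1+c/2)t\rceil$, the probability that (G1) fails at size $t$ is at most $\binom nt\binom{rt}e(2t/n)^e\leq(C(t/n)^{c/2})^t$. The sum over $t$ is $O(n^{-N})$ for small $\epsilon$ and large $L$. If (G2) fails, there are $k\geq C^{-1}\sqrt n$ disjoint cycles of bounded length. This has probability at most $C^k/k!$.

At most $e^{nH(\mu)}$ labelings $z$ have a given empirical law $\mu$. For each of them, $(\beta_iz_{\sigma_i(v)})_v$ is a uniform arrangement of a fixed multiset. It can be within Hamming distance $\sqrt n$ of $(\alpha_iz_v)_v$ only if $\alpha_i\mu$ and $\beta_i\mu$ are within $n^{-1/2}$, and then this has probability at most $e^{-nH(\alpha_i\mu)+o(n)}$. So the expected number of labelings as in (G3) with law $\mu$ is at most $e^{-n\Delta(\mu)+o(n)}$. By Lemmas~\ref{L:relative} and \ref{L:equality} and compactness, (G3) with a fixed $\gamma>0$ fails with exponentially small probability. We let $\gamma_n$ tend to zero slowly.

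For exact solutions $\mu$ is balanced, and Stirling's formula gives the bound $n^{O(1)}e^{-n\Delta(\mu)}\leq n^{O(1)}$. There are $n^{O(1)}$ possible laws.
\end{proof}

Fix $L$ as in the lemma. Then choose $p$ so that, in addition, a graph with at most $L$ vertices has a nonzero closed solution of $V$ or $V^\vee$ modulo $p$ only if it has one over $\C$. Fix $g>2+\max(L,4r/c)$. We may assume $\gamma_n\geq n^{-1/2}$.

Let $\mathcal S_n$ be the intersection of the event in Theorem~\ref{T:local} with (G1)--(G3). \emph{Suppose, for a contradiction, that $\P(\mathcal S_n)\geq n^{-N}$ for infinitely many $n$.} We consider only these $n$.

Let $\G^{(0)}$ be $\G_n$ conditioned on $\mathcal S_n$. We obtain $\G^{(m+1)}$ from $\G^{(m)}$ by deleting the vertex $n-m$ and, for each color in which it is not a fixed point, joining its predecessor to its successor by a \emph{new edge}. The law of each $\G^{(m)}$ is invariant under relabeling, so the deleted vertices may be regarded as uniformly random. This law has density at most $n^N$ with respect to the law of $\G_{n-m}$. We always take $m\leq n^{1/10}$.

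Let $\varepsilon_m$ be the distance between the law of $\G^{(m+1)}$ with its new edges marked, and the law of $\G^{(m+1)}$ with an independent uniform edge of each color marked. Then
\begin{equation}\label{E:eps}
\sum_m\varepsilon_m^2=O(\log n).
\end{equation}
Indeed, a permutation of $k$ letters is equivalent to a permutation of $k-1$ letters together with a marked edge or a symbol for a fixed point. Before conditioning, these marks are uniform and independent of the smaller graph. The conditioning has relative entropy at most $N\log n$. So \eqref{E:eps} follows from the chain rule and Pinsker's inequality, the fixed point symbols contributing $O(1/n)$ to each $\varepsilon_m$.

For $\bs=(s_1,\dots,s_r)$, let $\G^{(m)}(\bs)$ be obtained by \emph{cutting}, that is removing, a uniform ordered list of $s_i$ edges of each color $i$. We always take $\log^2n\leq s_i\leq n^{1/20}$. Call a graph \emph{good} if no nonzero solution of $\bar V$ or $\bar V^\vee$ on it is closed, and every such solution has empirical law within $2\gamma_n$ of uniform.

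\begin{lemma}\label{L:good}
With probability $1-O(n^{-1/4})$, the graph $\G^{(m)}(\bs)$ is good and the solution space of $\bar V$ on $\G^{(m)}$ has dimension $O(\log n)$. Also, every nonzero solution of $\bar V$ or $\bar V^\vee$ on $\G^{(0)}$ is supported on more than $\epsilon n$ vertices.
\end{lemma}

\begin{proof}
The dimension bound follows from the last assertion of Lemma~\ref{L:typical}, the density bound, and Markov's inequality.

Call the deleted vertices and the tails of the cut edges \emph{sites}. By (G2), with probability $1-O(n^{-1/4})$ their balls of radius $g$ in $\G^{(0)}$ are disjoint trees. Assume this. Remove the deleted vertices and the cut edges from $\G^{(0)}$, and consider a nonzero solution on what remains whose support has $t\leq\epsilon n$ vertices. By restricting to a component we may assume that the support is connected. Suppose that it has nonzero free legs at $k$ sites.

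If $k=0$, then Lemma~\ref{L:support} and (G1) give $t\leq L$. This is excluded by $\mathcal S_n$ and the choice of $p$. If $k\geq1$, recall that each nonzero vector has at least two nonzero legs. So the support contains a path leading away from each of the $k$ sites, and $t\geq k(g-2)>L$. By Lemma~\ref{L:support} the support has at least $(1+c)t-2rk\geq(1+c/2)t$ edges, contrary to (G1).

So all nonzero solutions have more than $\epsilon n$ nonzero vertices. The case with no sites is the last assertion of the lemma. Extending by zero and applying (G3), we see that all nonzero solutions on $\G^{(m)}(\bs)$ are equidistributed as required.

The same argument without cuts applies to $\G^{(m)}$. It shows that each nonzero solution there is nonzero on at least half of the edges of some color. A closed solution on $\G^{(m)}(\bs)$ is a solution on $\G^{(m)}$ vanishing on all the cut edges. By a union bound, a nonzero one exists with probability at most $n^{O(1)}2^{-\log^2n}$.
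\end{proof}

Let $R=\Z/p^J$, where $1\leq J\leq\lceil\log^3n\rceil$. The \emph{boundary relation} of $\G^{(m)}(\bs)$ is the submodule
$$\cL\subset\bigoplus_i(U_{i,R}\oplus U_{i,R})^{s_i}$$
formed by the free legs of its solutions over $R$. It determines the boundary relation obtained by restoring any cut edge. Put $\rho=\sum s_i\dim U_i$.

Suppose that the graph is good. Then its equations are independent modulo $p$, so its solutions form a free $R$-module of rank $\rho$ which reduces onto the solutions modulo each $p^j$. This module maps isomorphically to $\cL$, which is a direct summand. Summing \eqref{E:green} over the vertices and comparing ranks shows that the boundary relation of $V^\vee$ is the annihilator $\cL^\perp$. Evaluation at a vertex $v$ gives linear maps
$$X_v:\cL\to V_R,\qquad Y_v:\cL^\perp\to V_R^\vee.$$
Choosing bases that depend only on $\cL$, we regard them as elements of $V_R^\rho$ and $(V_R^\vee)^\rho$.

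Let $(X,Y)=(X_v,Y_v)$ for a uniform vertex $v$, conditionally on the graph being good. Given $\cL$, the pair $(X,Y)$ is nearly balanced, because the equations \eqref{E:edge} fail on only $O(\rho)$ edges. Given $\cL$, the variable $X\bmod p$ also satisfies the equidistribution hypothesis of Proposition~\ref{P:stable}(2) with $\gamma=2\gamma_n$. Define
$$\cH_m(\bs)=H(\cL),\qquad h_m(\bs)=H(X\mid\cL),$$
and let $\Delta_m(\bs)$ be the mean of $\Delta^+$ over the conditional laws of $X$ given $\cL$. We write $\cH_m(s)$ for $\cH_m(s,\dots,s)$, and $\cH_m^J$ when the precision needs to be shown. The function $\cH_m$ is nondecreasing in each variable.

All variables whose entropy we consider below have at most $\exp(O(Jn^{1/10}))$ values. By \eqref{E:cont}, events of probability $O(n^{-1/5})$ change their entropies by $o(1)$. We may therefore assume, in each estimate, that the graphs involved are good and that the chosen vertices and edges do not collide.

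\section{Entropy of the boundary relation: proof of Theorem~\ref{T:local}}\label{S:boundary}

We first show that singularity makes the boundary relation predictable. The test on digits in this proof follows \cite{Lei26}.

\begin{lemma}\label{L:low}
For $J=\lceil\log^3n\rceil$ and $s=2\lceil\log^2n\rceil$, we have $\cH_0^J(s)=o(Js^2)$.
\end{lemma}

\begin{proof}
Suppose first that $V$ is not symplectic. Choose solutions $x$ of $V$ and $y$ of $V^\vee$ on $\G^{(0)}$, over $\Z_p$ and nonzero modulo $p$. If $V$ is orthogonal, the solution space has dimension at least two, and we arrange that $\bar y$ is not a multiple of $\omega\bar x$.

By (G3) and Lemma~\ref{L:good}, the empirical law of $(\bar x,\bar y)$ is close to uniform on a subnetwork that projects onto both factors. If this were the graph of an isomorphism $\phi$, then $\bar y-\phi\bar x$ would be a solution with small support, hence zero. We have excluded this. So $(\bar x,\bar y)$ is equidistributed on all of $\bar V\oplus\bar V^\vee$.

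Relabel the incoming ends of the cut edges by independent uniform permutations. Let $\tau\in S_s^r$ be the matching that restores the edges. This changes $H(\cL)$ by $O(s\log s)$, so we may work with the relabeled relation. Before conditioning on $\mathcal S_n$, the matching $\tau$ is uniform and independent of the cut graph. Hence
$$H(\tau\mid\cL)\geq r\log s!-N\log n.$$

Let $z\in\bar\cL\times\bar\cL^\perp$ consist of the free legs of $(\bar x,\bar y)$. With probability $1-o(1)$, each of the $p^{2\dim U_i}$ possible values occurs on $(1+o(1))sp^{-2\dim U_i}$ of the cut edges of color $i$. The matching $\tau$ pairs equal values, so Stirling's formula gives
$$H(\tau\mid z)\leq r\log s!-2\rho\log p+o(\rho).$$
Therefore $H(z\mid\cL)\geq2\rho\log p-o(\rho)$.

Say that $\cL$ \emph{admits} a triple $(\tau',\bar u,\bar w)$ if $\bar u$ and $\bar w$ lift to elements of $\cL$ and $\cL^\perp$ whose legs agree along the matching $\tau'$. Let $Z(\cL)$ be the set of pairs $(\bar u,\bar w)$ in admitted triples, and let $\eta$ be its density in $\bar\cL\times\bar\cL^\perp$. Since $z\in Z(\cL)$, we have $\E\log(1/\eta)=o(\rho)$.

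Let $\mathcal Q$ be the space of bilinear forms that vanish on $Z(\cL)$. At most $p^{2k\rho}$ forms have rank at most $k$. So orthogonality of characters gives
$$\eta\leq\E_{Q\in\mathcal Q}\,p^{-\rank(Q)/2}\leq p^{2k\rho-\dim\mathcal Q}+p^{-k/2}.$$
Taking $k=\lfloor\dim\mathcal Q/(4\rho)\rfloor$, we obtain $\E\dim\mathcal Q=o(\rho^2)$.

To describe $\cL$, first give $\bar\cL$ and a list of at most $\rho^2$ admitted triples that cut out $\mathcal Q$. This costs $O(s^3\log s)$ in entropy. Suppose that $\cL$ and $\cL'$ both fit this description and agree modulo $p^j$, where $1\leq j<J$. Then $\cL'\bmod p^{j+1}$ is determined by $\cL$ and the bilinear form
$$Q(\bar u,\bar w)=p^{-j}\langle u,w\rangle\bmod p\qquad(u\in\cL',\ w\in\cL^\perp).$$
Two vectors whose legs agree along the same matching pair to zero. So $Q$ vanishes on the listed pairs, and $Q\in\mathcal Q$. At most $|\mathcal Q|^J$ relations therefore fit the description, and
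$$H(\cL)\leq O(s^3\log s)+o(Js^2)=o(Js^2).$$

If $V$ is symplectic, we take $y=\omega x$ and consider only pairs $(\bar u,\omega\bar u)$. The same count shows that the density $\eta$ of admitted $\bar u$ in $\bar\cL$ satisfies $\E\log(1/\eta)=o(\rho)$. Let $\mathcal Q$ be the space of symmetric forms on $\bar\cL$ whose quadratic forms vanish at these points. The same bound on $\dim\mathcal Q$ holds, by the evaluation of quadratic Gauss sums.

It remains to see that $Q(\bar u,\omega\bar w)$ is symmetric. Both $\cL$ and $\cL'$ are isotropic for the alternating form $[u,w]=\langle u,\omega w\rangle$. If $u,w\in\cL$ and $u+p^ju',w+p^jw'\in\cL'$, then $[u',w]+[u,w']\equiv0$ modulo $p$. That is, $[u',w]\equiv[w',u]$, as required.
\end{proof}

Next we compare boundary relations before and after a small change. Consider the relation $\cL^+$ obtained from a good graph by deleting a vertex $v$, or by cutting one more edge with tail $v$. It contains the summand $\Lambda$ of rank $\rho$ given by the old solutions, and it annihilates the summand $\Lambda'$ given by the old dual solutions. These summands are determined by $\cL$, $X_v$ and $Y_v$, and $\Lambda'^\perp/\Lambda$ is free of bounded rank. Thus
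\begin{equation}\label{E:sandwich}
\text{$\cL^+$ has $p^{O(J)}$ possible values given $(\cL,X_v,Y_v)$, and $p^{O(J\rho)}$ given $\cL$.}
\end{equation}
Conversely, if an edge of color $i$ is cut, then $\cL^+$ and its annihilator determine $\cL$, $\alpha_iX_v$ and $\alpha_iY_v$. Write $\partial_i\cH_m$ for the increment of $\cH_m$ in the $i$th variable. We get
\begin{equation}\label{E:increment}
H(\alpha_iX,\alpha_iY\mid\cL)-o(1)\leq\partial_i\cH_m(\bs)=O(J\rho).
\end{equation}
Let $\E_{[s]}$ denote the average over integer vectors $\bs\in[s,2s)^r$. By Lemma~\ref{L:relative}, $h_m\leq\sum_i\partial_i\cH_m+O(1)$. Telescoping gives
\begin{equation}\label{E:average}
\E_{[s]}h_m\leq r\cH_m(2s)/s+O(1).
\end{equation}

\begin{lemma}\label{L:delete}
Let $\log^2n\leq s\leq n^{1/25}$, $M\geq1$ and $m+M\leq n^{1/10}$, and put
$$\Theta=\cH_m(4s)+JM+Js\sum_{m\leq k<m+M}\varepsilon_k.$$
There are $k\in[m,m+M)$ and $\bs\in[s,2s)^r$ with $h_k(\bs)=O(\Theta/s+1)$ and $\Delta_k(\bs)=O(\Theta/M)$.
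\end{lemma}

\begin{proof}
Delete the next vertex from $\G^{(k)}(\bs)$, and let $\cL^+$ be the resulting relation. By \eqref{E:sandwich}, Lemma~\ref{L:relative} and \eqref{E:increment},
$$H(\cL^+)\leq\cH_k(\bs)+H(X,Y\mid\cL)+O(J)\leq\cH_k(\bs)+\sum_i\partial_i\cH_k(\bs)-\Delta_k(\bs)+O(J).$$

The same graph is obtained by cutting the new edges in $\G^{(k+1)}(\bs)$. The boundary relation of $\G^{(k+1)}(\bs)$ is a function of $\cL^+$, and given it there are $p^{O(Js)}$ possibilities for $\cL^+$. We replace the new edges by uniform ones and apply \eqref{E:cont}. With $\one=(1,\dots,1)$, this gives
$$H(\cL^+)\geq\cH_{k+1}(\bs+\one)-O(Js\varepsilon_k+1).$$

Now average over $\bs$. A bounded shift of $\bs$ changes its law by $O(1/s)$, and so changes the mean of $\partial_i\cH_k$ by $O(J)$. Hence the mean of $\cH_k+\sum_i\partial_i\cH_k$ is $\E_{[s]}\cH_k(\bs+\one)+O(J)$. We obtain
$$\E_{[s]}\cH_{k+1}(\bs+\one)+\E_{[s]}\Delta_k\leq\E_{[s]}\cH_k(\bs+\one)+O(J+Js\varepsilon_k).$$
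Summing over $k$ gives $\sum_k\E_{[s]}\Delta_k=O(\Theta)$. The same inequality at scale $2s$ gives $\cH_k(2s)=O(\Theta)$ for every $k$ in the range. So $\E_{[s]}h_k=O(\Theta/s+1)$ by \eqref{E:average}. The lemma follows from Markov's inequality.
\end{proof}

The last lemma lets us pass to a larger number of cut edges and, if we wish, to a lower precision.

\begin{lemma}\label{L:scale}
Let $\log^2n\leq s\leq t\leq n^{1/25}$, $\bs\in[s,2s)^r$ and $1\leq j\leq J$. If $\cL$ and $X$ belong to $\G^{(m)}(\bs)$ at precision $J$, then
$$\cH_m^j(t)=O\Big(\frac{t^2}s\big(H(X\bmod p^j\mid\cL)+j\log n\big)+tsJ\Big).$$
\end{lemma}

\begin{proof}
Cut $b=\lceil t/s\rceil$ disjoint groups of edges, each of shape $\bs$. It suffices to describe the boundary relation modulo $p^j$ for all these cuts. Let $\Sigma$ be the module of solutions modulo $p^j$ with all the groups cut, and $\Sigma_a$ the submodule of solutions with only the $a$th group cut.

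Let $\kappa=O(\log n)$ be the dimension of the solution space modulo $p$ with no cuts. The $\bar\Sigma_a$ are linearly independent modulo this space, because their members violate \eqref{E:edge} on disjoint sets of edges. So their sum has dimension at least $b(\rho-\kappa)$, while $\dim\bar\Sigma=b\rho$. By Nakayama's lemma, $\Sigma$ is generated by the $\Sigma_a$ and at most $b\kappa$ further solutions. Recording the free legs of the latter costs $O(btj\log n)$.

The values of $\Sigma_a$ on all the cut edges are determined by the boundary relation of the $a$th group, together with its maps $X_v\bmod p^j$ at the $O(t)$ tails of the other cut edges. These data have entropy $O(s^2J+tH(X\bmod p^j\mid\cL))$. We sum over $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:local}]
We use three scales. First let $J=\lceil\log^3n\rceil$, $t_0=\lceil\log^2n\rceil$ and $t_1=\lceil\log^{14}n\rceil$. By Lemma~\ref{L:low} and \eqref{E:average}, we have $h_0(\bs)=o(Jt_0)$ for some $\bs\in[t_0,2t_0)^r$. Lemma~\ref{L:scale} with $j=J$ gives $\cH_0^J(4t_1)=o(Jt_1^2)$.

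Apply Lemma~\ref{L:delete} with $m=0$, $s=t_1$ and $M=\lceil t_1^{3/2}\rceil$. By \eqref{E:eps}, $\sum_{k<M}\varepsilon_k=O(\sqrt{M\log n})=o(t_1)$, so $\Theta=o(Jt_1^2)$. We obtain $m_1<M$ and $\bs\in[t_1,2t_1)^r$ with
$$h_{m_1}(\bs)=o(Jt_1),\qquad\Delta_{m_1}(\bs)=O(J\sqrt{t_1}).$$
Proposition~\ref{P:stable}(1), averaged over $\cL$, yields
$$H(X\bmod p\mid\cL)=o(t_1)+O(J^2\sqrt{t_1})=o(t_1).$$
Lemma~\ref{L:scale} with $j=1$ now shows that
\begin{equation}\label{E:modp}
\cH^1_{m_1}(t)=o(t^2)\qquad\text{uniformly for }n^{1/100}\leq t\leq n^{1/25}.
\end{equation}

From here on the precision is $J=1$. By Hardy's inequality and \eqref{E:eps},
$$\sum_{M\leq n^{1/30}}\Big(\frac1M\sum_{0\leq k<M}\varepsilon_{m_1+k}\Big)^2\leq4\sum_k\varepsilon_k^2=O(\log n).$$
The sum of $1/M$ over $n^{1/40}\leq M\leq n^{1/30}$ has order $\log n$. So some $M$ in this range satisfies $\sum_{k<M}\varepsilon_{m_1+k}=O(\sqrt M)$.

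Let $t_2=\lceil D\sqrt M\rceil$ for a large constant $D$, and apply Lemma~\ref{L:delete} with $m=m_1$ and $s=t_2$. By \eqref{E:modp}, $\Theta=O(DM)$ for large $n$, with a constant independent of $D$. We obtain $k$ and $\bs\in[t_2,2t_2)^r$ with
$$h_k(\bs)=O(t_2/D),\qquad\Delta_k(\bs)=O(D).$$
Here $\rho\geq t_2$, so we can fix $D$ such that $h_k(\bs)\leq\frac18\rho\log p$. Then, with probability at least $\frac12$ over $\cL$, the conditional law of $X$ satisfies the hypotheses of Proposition~\ref{P:stable}(2) with $\gamma=2\gamma_n$. Since $\rho\to\infty$ and $\gamma_n\to0$, this forces $\Delta_k(\bs)\to\infty$, a contradiction.

Thus $\P(\mathcal S_n)<n^{-N}$ for all large $n$. Together with Lemma~\ref{L:typical}, this proves the theorem.
\end{proof}

\section{The asymptotic expansion: proof of Theorem~\ref{T:main}}\label{S:expansion}

Take the irreducible networks of Lemma~\ref{L:linear}. Suppose first that one of them corresponds to $w-\zeta$, as in Lemma~\ref{L:cyclic}, with $\zeta^k=1$ for some $k\geq1$. It has a nonzero solution whenever the permutation $w(\sigma)$ has a cycle of length divisible by $k$. The cycle graph traced by $w^k$ is therefore an obstruction, and $\pi=1$.

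Write $w=u^m$ with $u$ not a proper power. The numbers of cycles of $u(\sigma)$ of lengths $1,2,\dots$ converge jointly to independent Poisson variables with means $1,\frac12,\dots$ (see \cite{Nic94,HP23}). So asymptotically almost surely $u(\sigma)$ has a cycle of length divisible by $km$, and $A_n$ is singular.

Now suppose that there is no such network. Then only the branching networks can have nonzero solutions. Let $E$ be the group of sign vectors $(\epsilon_i)$ with $\prod_i\epsilon_i^{\dim U_i}=1$ for every orthogonal branching network on the list. By Lemma~\ref{L:parity}, $A_n$ is singular when $\sgn\sigma\notin E$. When $\sgn\sigma\in E$, an orthogonal network with a nonzero solution has two independent ones.

A component of the support of a nonzero solution of a listed branching network, or of its dual, carries a nonzero closed solution. By Lemma~\ref{L:support} it is an obstruction of rank at least two. So Theorem~\ref{T:local} gives the following form of (1). For every $N$ there is a finite list $\mathcal O$ of pairwise nonisomorphic obstructions of rank at least two such that
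$$\P(\det A_n=0\mid\sgn\sigma\in E)=\P(Z\geq1\mid\sgn\sigma\in E)+O(n^{-N}),$$
where $Z$ counts the subgraphs of $\G_n$ isomorphic to a member of $\mathcal O$.

We condition on $\sgn\sigma\in E$ from now on. For large $n$ this does not change the probability of containing a given bounded set of edges. So a graph $K$ with $t$ vertices and $e_i$ edges of color $i$ has expected number of copies
\begin{equation}\label{E:copies}
\frac{(n)_t}{|\Aut(K)|\prod_i(n)_{e_i}},\qquad\text{where }(n)_t=n(n-1)\cdots(n-t+1).
\end{equation}
Call $\sum e_i-t$ the \emph{excess} of $K$. By \eqref{E:copies}, the singularity probability is $O(1/n)$. A given cycle occurs with probability bounded below, by the second moment method. Hence there is no obstruction of rank one, and $\pi\geq2$.

Each $\E\binom Zk$ is a finite sum of expressions \eqref{E:copies}, so it is a rational function of $n$ over $\Q$. Every proper subgraph of a core graph of rank at least two has smaller excess than the whole graph. Thus, when we form a union of copies of members of $\mathcal O$ one copy at a time, each copy that enlarges the union raises its excess. A union of excess less than $N$ therefore has bounded size and contains boundedly many copies. So $\E\binom Zk=O(n^{-N})$ for some $k$. The Bonferroni inequalities now give an expansion with rational coefficients up to $O(n^{-N})$. By uniqueness of asymptotic expansions, the coefficients depend on neither $N$ nor $\mathcal O$.

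If $\pi=\infty$, then $\mathcal O$ is empty and we are done. Otherwise take $N\geq\pi$. Every obstruction has excess at least $\pi-1$, and a union of two distinct copies has excess at least $\pi$. So the expansion begins with $n^{1-\pi}\sum_K|\Aut(K)|^{-1}$, where $K$ runs over the members of $\mathcal O$ of rank $\pi$. Any obstruction may be added to $\mathcal O$ without changing the expansion. Hence $\mathcal O$ already contains all obstructions of rank $\pi$. This proves (2) and (3).\qed

\section{Random lifts and examples}\label{S:lifts}

\begin{proof}[Proof of Theorem~\ref{T:lifts}]
Orient the edges of $\Gamma$ and use one color for each edge. Let $U_e=\C^2$ record the values of a function at the tail and head of a lift of $e$. For each vertex $v$ of $\Gamma$ put
$$V_v=\{(f,g_1,\dots,g_k):g_1+\dots+g_k=\lambda f\}.$$
Its legs are the pairs $(f,g_j)$, one for each half-edge at $v$, written here with the value at $v$ first. Let $V=\bigoplus V_v$. Since $\lambda$ is not an eigenvalue of $\Gamma$, this is a network, as in Lemma~\ref{L:linear}. Its solutions are the $\lambda$-eigenfunctions of $\Gamma_n$. The identity $\sum_j(fg_j'-g_jf')=0$ gives an alternating isomorphism $V\cong V^\vee$.

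We determine the subnetworks. Given subspaces $U_e'\subset U_e$, let $V_v'$ consist of the vectors of $V_v$ whose legs lie in them. Give a half-edge the weight $0$, $1/k$, $1-1/k$ or $1$ if its subspace is $0$, $\langle(1,0)\rangle$, $\langle(0,1)\rangle$ or $\C^2$ respectively. Give it the weight $1/2$ if its subspace is any other line. The two weights on $e$ add up to $\dim U_e'$.

We claim that $\dim V_v'$ is at most the total weight at $v$. Let $j$ be the number of half-edges at $v$ whose subspace contains $(0,1)$. If some half-edge forces $f=0$, then $\dim V_v'=\max(j-1,0)\leq j(1-1/k)$. In this case equality with the total weight requires all the subspaces at $v$ to be $0$, or all to be $\langle(0,1)\rangle$. Otherwise every weight is at least $1/k$, there are $j$ weights equal to $1$, and $\dim V_v'\leq\max(j,1)$. In this case equality requires all the subspaces to be $\C^2$, or else all to be $\langle(1,0)\rangle$ and $\lambda=0$.

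A subnetwork has equality at every vertex. As $\Gamma$ is connected, $V$ is irreducible, and hence symplectic, unless $\Gamma$ is bipartite and $\lambda=0$. In that case $V$ is the sum of two irreducible networks with one-dimensional edge spaces, given by the functions supported on either side. Neither is orthogonal, because for $k\geq3$ no nonzero diagonal quadratic form vanishes on $\{g_1+\dots+g_k=0\}$.

A vector with $f\neq0$ at some vertex has at least three nonzero legs. So all these irreducible networks are branching, by Lemma~\ref{L:cyclic}. The theorem follows from Theorem~\ref{T:local} and the argument of Section~\ref{S:expansion}, with no condition on the signs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:sum}]
Apply Theorem~\ref{T:lifts} with $\lambda=0$ to the multigraph with two vertices and $r$ parallel edges. Its random lift has biadjacency matrix $D_n=P_1+\dots+P_r$. So we need only consider left and right null vectors of bounded support.

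A right null vector supported on $t$ columns has $t\geq2$, and these columns meet at most $rt/2$ rows. The probability that such columns exist is $O(n^{-\lceil t(r-2)/2\rceil})$, which is $O(n^{1-r})$ for $t\geq3$. For $t=2$ the two columns are equal. The case where they meet fewer than $r$ rows again has probability $O(n^{1-r})$.

There remain the pairs of columns $a,b$ for which the $\sigma_i(a)$ are distinct and $\sigma_i(a)=\sigma_{\tau(i)}(b)$ for a derangement $\tau$. Their expected number is $\frac12d_rn^{2-r}+O(n^{1-r})$, and the same holds for rows. As in Section~\ref{S:expansion}, the expected number of pairs of distinct configurations is $O(n^{1-r})$.
\end{proof}

Finally, let $A=(x_1+2)(x_2+2)-3$, so that $A_1=6$. The matrix $P_2A_n^TP_1=(P_2+2)(P_1+2)-3$ has the same determinant as $A_n$. So $A_n$ is singular whenever $\sgn\sigma_1\neq\sgn\sigma_2$. Putting $q'=(P_2+2)q$ turns $A_nq=0$ into
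$$P_2q=q'-2q,\qquad P_1q'=3q-2q'.$$
This is a two-dimensional network whose four legs are pairwise independent linear forms. It is therefore irreducible and branching. Since $A_n$ is singular with probability at least $\frac12$ for $n\geq2$, Section~\ref{S:expansion} shows that the network is orthogonal and that $E=\{(1,1),(-1,-1)\}$. Hence $\P(\det A_n=0)=\frac12+O(1/n)$.

\begin{thebibliography}{GGMT25}

\bibitem[AF04]{AF04} R.~Alicki and M.~Fannes, \emph{Continuity of quantum conditional information}, J. Phys. A \textbf{37} (2004).

\bibitem[BS18]{BS18} \'A.~Backhausz and B.~Szegedy, \emph{On large-girth regular graphs and random processes on trees}, Random Structures Algorithms \textbf{53} (2018).

\bibitem[Bir67]{Bir67} G.~Birkhoff, \emph{Lattice theory}, third edition, American Mathematical Society, 1967.

\bibitem[BC19]{BC19} C.~Bordenave and B.~Collins, \emph{Eigenvalues of random lifts and polynomials of random permutation matrices}, Ann. of Math. \textbf{190} (2019).

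\bibitem[Bow10]{Bow10} L.~Bowen, \emph{The ergodic theory of free group actions: entropy and the $f$-invariant}, Groups Geom. Dyn. \textbf{4} (2010).

\bibitem[Cas76]{Cas76} J.~W.~S.~Cassels, \emph{An embedding theorem for fields}, Bull. Austral. Math. Soc. \textbf{14} (1976).

\bibitem[Fri15]{Fri15} J.~Friedman, \emph{Sheaves on graphs, their homological invariants, and a proof of the Hanna Neumann conjecture}, Mem. Amer. Math. Soc. \textbf{233} (2015).

\bibitem[GGMT24]{GGMT24} W.~T.~Gowers, B.~Green, F.~Manners and T.~Tao, \emph{Marton's conjecture in abelian groups with bounded torsion}, arXiv:2404.02244.

\bibitem[GGMT25]{GGMT25} W.~T.~Gowers, B.~Green, F.~Manners and T.~Tao, \emph{On a conjecture of Marton}, Ann. of Math. \textbf{201} (2025).

\bibitem[HP23]{HP23} L.~Hanany and D.~Puder, \emph{Word measures on symmetric groups}, Int. Math. Res. Not. (2023).

\bibitem[Hua21]{Hua21} J.~Huang, \emph{Invertibility of adjacency matrices for random $d$-regular graphs}, Duke Math. J. \textbf{170} (2021).

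\bibitem[JSS21]{JSS21} V.~Jain, A.~Sah and M.~Sawhney, \emph{Singularity of discrete random matrices}, Geom. Funct. Anal. \textbf{31} (2021).

\bibitem[KKS95]{KKS95} J.~Kahn, J.~Koml\'os and E.~Szemer\'edi, \emph{On the probability that a random $\pm1$-matrix is singular}, J. Amer. Math. Soc. \textbf{8} (1995).

\bibitem[Kom67]{Kom67} J.~Koml\'os, \emph{On the determinant of $(0,1)$ matrices}, Studia Sci. Math. Hungar. \textbf{2} (1967).

\bibitem[Lei26]{Lei26} Y.~Lei, \emph{Singularity of random regular graphs}, arXiv:2612.20674.

\bibitem[M\'es20]{Mes20} A.~M\'esz\'aros, \emph{The distribution of sandpile groups of random regular graphs}, Trans. Amer. Math. Soc. \textbf{373} (2020).

\bibitem[NW18]{NW18} H.~H.~Nguyen and M.~M.~Wood, \emph{Cokernels of adjacency matrices of random $r$-regular graphs}, arXiv preprint, 2018.

\bibitem[Nic94]{Nic94} A.~Nica, \emph{On the number of cycles of given length of a free word in several random permutations}, Random Structures Algorithms \textbf{5} (1994).

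\bibitem[PP15]{PP15} D.~Puder and O.~Parzanchevski, \emph{Measure preserving words are primitive}, J. Amer. Math. Soc. \textbf{28} (2015).

\bibitem[Sho26]{Sho26} Y.~Shomroni, \emph{Polymatroids on free groups}, with an appendix joint with N.~Ta Shma, arXiv:2612.51137.

\bibitem[Tik20]{Tik20} K.~Tikhomirov, \emph{Singularity of random Bernoulli matrices}, Ann. of Math. \textbf{191} (2020).

\end{thebibliography}

\end{document}
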